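# The Price of Quantization in Gromov-Wasserstein Graph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized Gromov-Wasserstein (qGW) matching splits each of two metric measure spaces into $m$ blocks and searches only among couplings that respect the blocks. Its known guarantees require metrically small blocks, and can be vacuous even for trees. We determine how much this restriction costs on graphs of which only the topology is known. For graphs of diameter one and Euler genus $g\le m$, with arbitrary edge lengths and measures, the worst-case gap between the qGW and GW distances under the best partition rule has order $m^{-1/4}+(g/m)^{1/3}$. For treewidth $t$ it has order $m^{-1/(t+2)}$. The qGW algorithm attains all these rates with a single partition rule. The lower bounds hold for the qGW distance itself, so better local matchings cannot improve them. The main ingredient is a sharp $L^2$ packing bound for the distance functions of such graphs.

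## 1 Introduction

Meshes and networks are often compared through their shortest path metrics. The Gromov-Wasserstein (GW) distance [15] does this by seeking a coupling of the vertices that distorts distances as little as possible. To make the search feasible on large inputs, Chowdhury, Miller and Needham [6] introduced *quantized Gromov-Wasserstein (qGW)* matching. Each space is divided into $m$ blocks in a preprocessing step. The block representatives are matched first, and points are then matched inside paired blocks.

The analysis in [6] bounds the resulting error by the block diameters and the *quantized eccentricity*, the root mean square distance from a point to its representative. It is suggested there that accuracy should be expected only when this quantity is small. The topology of a graph gives no control over it: for the leaves of a large star it stays close to the diameter. This leads to the following question.

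*If all we know about two graphs is that they are trees, or planar, or meshes of genus $g$, how far can their qGW distance be from their GW distance?*

We answer it up to constant factors. Our contributions are:

1. we show that on graphs of Euler genus $g$, order $\varepsilon^{-4}+g\varepsilon^{-3}$ blocks are necessary and sufficient for error $\varepsilon$, with absolute constants (Theorem 2);
2. we show that the corresponding number is of order $\varepsilon^{-3}$ for trees and $\varepsilon^{-(t+2)}$ for treewidth $t$ (Theorem 3);
3. we prove the underlying packing bounds for distance functions (Theorem 4), which for planar graphs halve the exponent given by VC dimension;
4. we give a method for bounding the gap from below that applies to all quantization couplings (Lemma 6).

## 2 The Quantization Gap: Theory and Computation

### 2.1 Distances Between Partitioned Spaces

**GW and qGW Distances.** An *mm-space* $(X,d_X,\mu_X)$ is here a finite metric space with a fully supported probability measure. For a coupling $\mu$ of $\mu_X$ and $\mu_Y$, put
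$$\mathrm{GW}(\mu)=\sum_{x,y,x',y'}\big(d_X(x,x')-d_Y(y,y')\big)^2\mu(x,y)\mu(x',y'),$$
and let $d_{\rm GW}(X,Y)=\min_\mu \mathrm{GW}(\mu)^{1/2}$.

Following [6], an *$m$-pointed partition* $\mathcal P_X$ consists of nonempty blocks $U^1,\dots,U^m$ partitioning $X$ and representatives $x^p\in U^p$. The representatives, with masses $\mu_X(U^p)$, form an mm-space $X^m$. Write $\mu_{U^p}$ for $\mu_X$ conditioned on $U^p$. If $\mathcal P_Y$ has blocks $V^q$ and representatives $y^q$, a *quantization coupling* is a coupling
$$\mu=\sum_{p,q}\mu_m(x^p,y^q)\,\mu_{pq},$$
where $\mu_m$ couples $X^m$ with $Y^m$ and each $\mu_{pq}$ couples $\mu_{U^p}$ with $\mu_{V^q}$. The distance $d_{\rm qGW}$ is the infimum of $\mathrm{GW}(\mu)^{1/2}$ over these couplings. The extra requirement $\mu_{pq}(x^p,y^q)>0$ in [6] does not change the infimum, since one can mix in a little of the product coupling.

The *qGW algorithm* takes an optimal $\mu_m$ and obtains each $\mu_{pq}$ by sorting distances to the representatives. Let $\delta$ be the value of $\mathrm{GW}^{1/2}$ at its output, with ties resolved in the worst way. Then $d_{\rm GW}\le d_{\rm qGW}\le\delta$.

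**The Quantization Gap.** Let $\mathcal G$ be a class of graphs. A *$\mathcal G$-space* is a set of vertices of a connected graph in $\mathcal G$, with the shortest path metric and any fully supported probability measure. The edge lengths are arbitrary positive numbers such that the graph has diameter at most $1$.

A *partition rule* assigns an $m$-pointed partition to every $\mathcal G$-space with at least $m$ points. The *quantization gap* is
$$E_m(\mathcal G)=\inf_{\text{rules}}\ \sup_{X,Y}\ \Big[d_{\rm qGW}\big((X,\mathcal P_X),(Y,\mathcal P_Y)\big)-d_{\rm GW}(X,Y)\Big].$$
Replacing $d_{\rm qGW}$ by $\delta$ defines $E_m^{\rm alg}(\mathcal G)\ge E_m(\mathcal G)$. We also consider the worst-case error of approximation by arbitrary small mm-spaces,
$$Q_m(\mathcal G)=\sup_X\ \inf_{|Z|\le m}d_{\rm GW}(X,Z).$$

Throughout, $c,C>0$ and the constants in $O(\cdot)$ and $\asymp$ are absolute unless a dependence is indicated.

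### 2.2 The Partitioning Algorithm

We group points whose rows in the distance matrix are similar, even if the points are far apart. Set
$$\rho(x,y)=\|d_X(x,\cdot)-d_X(y,\cdot)\|_{L^2(\mu_X)}.$$
Let $N_X(\varepsilon)$ be the largest size of a subset of $X$ whose pairwise $\rho$-distances exceed $\varepsilon$. For $2\le m\le|X|$, the partition is built in three steps.

1. **Cluster:** Choose $\lfloor m/2\rfloor$ centers by farthest point sampling for $\rho$, and form their $\rho$-Voronoi cells.
2. **Balance:** Scan each cell, starting a new block whenever the next point would raise the mass of the current block above $4/m$. Then split blocks arbitrarily until there are $m$.
3. **Choose Representatives:** Draw the points $x^p\sim\mu_{U^p}$ independently.

Let $\pi$ send each point to its representative, and put
$$\operatorname{dis}(\mathcal P_X)=\|d_X-d_X\circ(\pi\times\pi)\|_{L^2(\mu_X\otimes\mu_X)}.$$
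The next proposition is an elementary reduction to packing numbers. Proofs are collected in Appendix A.

**Proposition 1.** *(a) For any pointed partitions, $d_{\rm GW}(X,X^m)\le\operatorname{dis}(\mathcal P_X)$ and*
$$\delta-d_{\rm GW}(X,Y)\le2\operatorname{dis}(\mathcal P_X)+2\operatorname{dis}(\mathcal P_Y).$$
*(b) If $X$ has diameter at most $1$ and $N_X(\varepsilon)\le m/2$, the procedure above gives*
$$\mathbb E\operatorname{dis}(\mathcal P_X)^2\le16\varepsilon^2+4/m.$$

Fixing representatives that do at least as well as the average gives a deterministic rule.

**Computational Complexity.** Given the distance matrix, the procedure takes $O(m|X|^2)$ operations. It uses no embedding or tree decomposition. The full matrix can be avoided by computing an empirical version $\hat\rho$ from $n=O(\varepsilon^{-2}\log|X|)$ columns sampled from $\mu_X$. By Chernoff's bound, with high probability all pairs satisfy $\hat\rho^2\le2\rho^2+\varepsilon^2$ and $\rho^2\le2\hat\rho^2+\varepsilon^2$. Using $\hat\rho$ then changes only the constant in (b), and costs $n$ runs of Dijkstra's algorithm plus $O(mn|X|)$ operations.

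### 2.3 Related Work

Approximation by $m$-point spaces in GW distance was studied by Mémoli, Sidiropoulos and Singhal [16], who showed that its error can be much smaller than the clustering cost. The guarantees for MREC [3] use doubling dimension. Beier and Eckstein [2] obtain the rate $m^{-1/d}$ for absolutely continuous measures on bounded subsets of $\mathbb R^d$. These results give no uniform rate on our classes. Our lower bound uses block averages and the variance of rows within blocks, as in [2], together with Sturm's description of GW geodesics [18].

The distance $\rho$ is the $L^2$ version of the neighborhood distance of Lovász and Szegedy [13], who used VC dimension to obtain small regularity partitions. Balls in $K_h$-minor-free graphs have VC dimension at most $h-1$ [4, 5]. With Haussler's theorem [9], this gives $N_X(\varepsilon)=O(\varepsilon^{-8})$ for planar graphs and $O_t(\varepsilon^{-2t-2})$ for treewidth $t$. We take these consequences of known results as the baseline.

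In unweighted graphs of diameter $r$, the number of exact distance vectors to $k$ vertices is $O(r^4k)$ in the planar case [11] and $O_t(r^{t+1}k)$ for treewidth $t$ [1]. Even the formal substitution $r=\varepsilon^{-1}$, $k=\varepsilon^{-2}$ gives only the exponents $6$ and $t+3$. Like [1], we cut decomposition trees using least common ancestors.

Our treatment of discs builds on Li and Parter's VC bound for differences of distances to consecutive boundary vertices [12]. The associated bisectors were studied in [17], and Fredslund-Hansen, Mozes and Weimann [8] proved the tight quadratic bound on the number of patterns for one face of an unweighted graph. We need real edge lengths and a joint count over many nested discs at different resolutions. For this we use an area estimate inspired by Ivanov's work on cyclically ordered distance gradients [10]. Cutting a surface along a shortest path tree is standard [7, 19]. The passage from random tests to packings is due to Haussler and Chazelle; see [9] and [14, §5.3].

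## 3 Theoretical Error Bounds

**Sharp Rates.** Let $\mathcal S_g$ be the class of graphs of Euler genus at most $g$, and $\mathcal T_t$ the class of graphs of treewidth at most $t$.

**Theorem 2.** *There is an absolute constant $m_0$ such that, for $m\ge m_0$ and $0\le g\le m$,*
$$E_m(\mathcal S_g)\asymp E_m^{\rm alg}(\mathcal S_g)\asymp Q_m(\mathcal S_g)\asymp m^{-1/4}+(g/m)^{1/3}.$$

In particular, the genus has no effect on the worst-case rate until it reaches $m^{1/4}$.

**Theorem 3.** *For $t\ge1$ and $m\ge m_0(t)$, each of $E_m(\mathcal T_t)$, $E_m^{\rm alg}(\mathcal T_t)$ and $Q_m(\mathcal T_t)$ lies between $c_t\,m^{-1/(t+2)}$ and $C\,m^{-1/(t+2)}$.*

**Upper Bounds.** By Proposition 1, the upper bounds follow from the next theorem, on taking $\varepsilon$ to be a large multiple of the stated rate. (For $\varepsilon\ge1$ we have $N_X(\varepsilon)=1$.)

**Theorem 4.** *Let $0<\varepsilon\le1$.*

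*(a) Every $\mathcal T_t$-space satisfies $N_X(\varepsilon)\le(C/\varepsilon)^{t+2}$.*

*(b) Every $\mathcal S_g$-space satisfies $N_X(\varepsilon)\le C(\varepsilon^{-4}+g\varepsilon^{-3})$.*

The proof cuts the graph into nested pieces of mass $1,\frac12,\dots,\varepsilon^2$. It suffices to know the distances from a point to the boundary of its piece of mass $w$ with accuracy roughly $\varepsilon/\sqrt w$. The difficulty is to count these descriptions jointly, since multiplying the counts over the levels is far too wasteful. On a surface we realize the descriptions as regions of an arrangement of random curves. We then show that two curves cross $O(1)$ times in expectation, even when they belong to different levels.

**Corollary 5.** *A minor-closed class $\mathcal G$ satisfies $E_m(\mathcal G)\to0$ if and only if it is not the class of all graphs. For the class of $K_h$-minor-free graphs, $h\ge3$, and large $m$,*
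$$c_h\,m^{-1/h}\le E_m\le E_m^{\rm alg}\le C\,m^{-1/(2h-2)}.$$

The upper bound here is the VC baseline of Section 2.3.

**Lower Bounds.** A large packing does not by itself bound the gap from below, because the local couplings may recover information that $X^m$ has lost. We construct $X$ essentially as the GW midpoint of two $m$-point spaces, and show that no partition of $X$ serves both.

Call a list $z_1,\dots,z_n$ of vertices, with repetitions allowed, *$\gamma$-spread* if there is a set of at least $0.9n$ indices such that any two distinct indices $i,j$ in it satisfy
$$\operatorname{Var}_l\big(d(z_i,z_l)-d(z_j,z_l)\big)\ge\gamma^2 .$$
Here $l$ is uniform on $\{1,\dots,n\}$.

**Lemma 6.** *Let $\mathcal G$ be closed under attaching pendant edges, and let $K\ge1$ and $0<\beta\le1/2$. Suppose that $r=\lfloor m/n\rfloor-1\ge5$, and that some weighted graph in $\mathcal G$ of diameter at most $K$ has a $(\beta/r)$-spread list of length $n$. Then*
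$$\min\{E_m(\mathcal G),Q_m(\mathcal G)\}\ge c_{K,\beta}/r-Cm^{-1/2}.$$

## 4 Examples

The following examples prove the lower bounds in Theorems 2 and 3. In both, we use that if a function differs by at least $\gamma$ between two sets of probabilities $p$ and $p'$, then its variance is at least $pp'\gamma^2$.

**Trees with Hubs.** Let $k=\lfloor m^{1/(t+2)}\rfloor$. Take hubs $a_0,\dots,a_{t-1}$, centers $c_i$ for $1\le i\le k^2$, and vertices $z_{i,u}$ for $u\in\{1/k,\dots,1\}^{t-1}$. Join $c_i$ to $a_0$ and to every $z_{i,u}$ by edges of length $1$. For $j\ge1$, join $z_{i,u}$ to $a_j$ by an edge of length $2+u_j$.

Deleting $a_1,\dots,a_{t-1}$ leaves a tree. So the graph has treewidth at most $t$, and it is planar when $t\le2$. Its diameter is at most $10$.

List each of the $k^{t+1}$ vertices $z_{i,u}$ once and each hub $\lfloor k^{t+1}/(10t)\rfloor$ times. The function $d(z_{i,u},\cdot)-d(z_{i',u'},\cdot)$ equals $0$ at $a_0$ and $u_j-u'_j$ at $a_j$. If $i\ne i'$, it is at most $-2$ on all vertices $z_{i,\cdot}$, which make up at least a $0.9/k^2$ fraction of the list. The list is therefore $(c_t/k)$-spread.

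For large $m$ we have $k/2\le r\le2k$. Lemma 6 gives the lower bound of Theorem 3. The case $t=2$ gives the term $m^{-1/4}$ in Theorem 2.

**Grids with Handles.** If $g<12$, the second term of Theorem 2 is dominated by the first. Otherwise let $\kappa$ be the largest power of two with $\kappa^2\le\min(g/12,m/10^4)$, so that $\kappa^2\asymp g$. Put $k=\lfloor(m/\kappa^2)^{1/3}\rfloor-1$. Let $H$ be a $\kappa\times\kappa$ Hadamard matrix written with entries $0,1$, so that distinct rows agree in exactly half of the columns.

For $j=0,1,2$, take a complete bipartite graph with sides $\{c_i^j\}_{i\le\kappa}$ and $\{a_l^j\}_{l\le\kappa}$ and edge lengths $2+H(i,l)$. For each pair $i_1,i_2\le\kappa$, take a square grid on $\{0,1/k,\dots,1\}^2$ with edges of length $1/k$. Set $i_0=1$, and join the corners $(0,0),(1,0),(0,1)$ of this grid to $c^0_{i_0},c^1_{i_1},c^2_{i_2}$ respectively, by edges of length $2$.

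There are $6\kappa^2$ edges outside the grids. Using one handle for each shows that the Euler genus is at most $12\kappa^2\le g$. The diameter is at most $16$.

The distances from a grid vertex $u$ to the three corners are
$$\gamma_0=u_1+u_2,\qquad \gamma_1=1-u_1+u_2,\qquad \gamma_2=1+u_1-u_2.$$
Its distance to $a^j_l$ is $\gamma_j+4+H(i_j,l)\le7$. Indeed, any route uses an even number of non-grid edges, and four of them cost at least $8$.

List each grid vertex once and each $a^j_l$ exactly $\lfloor\kappa(k+1)^2/30\rfloor$ times. Each of the three families $\{a^j_l\}_l$ then has mass at least $c$. Consider the difference of the distance functions of two distinct grid vertices.

- If the vertices lie in different grids, the difference has a gap of $1$ between two halves of some family.
- If they lie in the same grid, it is constant on each family and has a gap of at least $2/k$ between two families.

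So the list is $(c/k)$-spread. Since $r\ge5$ and $r\asymp k\asymp(m/g)^{1/3}$, Lemma 6 gives the term $(g/m)^{1/3}$.

## 5 Discussion

Small quantized eccentricity is not necessary for qGW to be accurate. With suitable blocks, bounded genus or treewidth already gives a polynomial rate, and we have determined that rate.

As in [6, Theorem 6], the upper bounds assume an optimal global alignment; any error in that step adds to them. The lower bounds on $E_m$ concern rules that partition each space without seeing the other, and they use a second space with exactly $m$ points. We do not determine what jointly chosen partitions can achieve. For $K_h$-minor-free graphs, Theorem 3 gives the rate $m^{-1/h}$ when $h=3,4$. Whether this persists for $h\ge5$ remains open.

## References

1. L. Beaudou, J. Bok, F. Foucaud, D. A. Quiroz, J.-F. Raymond. Profile and neighbourhood complexity of graphs excluding a minor and tree-structured graphs. arXiv:2501.08895.
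2. F. Beier, S. Eckstein. Gromov-Wasserstein quantization and clustering: structure, rates, and algorithms. arXiv:2608.11016.
3. A. J. Blumberg, M. Carrière, M. A. Mandell, R. Rabadan, S. Villar. MREC: a fast and versatile framework for aligning and matching point clouds with applications to single cell molecular data. Preprint (2020).
4. N. Bousquet, S. Thomassé. VC-dimension and Erdős-Pósa property. *Discrete Math.* 338 (2015).
5. V. Chepoi, B. Estellon, Y. Vaxès. Covering planar graphs with a fixed number of balls. *Discrete Comput. Geom.* 37 (2007).
6. S. Chowdhury, D. Miller, T. Needham. Quantized Gromov-Wasserstein. arXiv:2104.02013.
7. D. Eppstein. Dynamic generators of topologically embedded graphs. *SODA* (2003).
8. V. Fredslund-Hansen, S. Mozes, O. Weimann. A tight bound for facial distance patterns in planar graphs. arXiv:2608.07187.
9. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory Ser. A* 69 (1995).
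10. S. Ivanov. Filling minimality of Finslerian 2-discs. arXiv:0910.2257.
11. G. Joret, C. Rambaud. Neighborhood complexity of planar graphs. *Combinatorica* 44 (2024).
12. J. Li, M. Parter. Planar diameter via metric compression. *STOC* (2019).
13. L. Lovász, B. Szegedy. Regularity partitions and the topology of graphons. arXiv:1002.4377.
14. J. Matoušek. *Geometric Discrepancy*. Springer (1999).
15. F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11 (2011).
16. F. Mémoli, A. Sidiropoulos, K. Singhal. Sketching and clustering metric measure spaces. arXiv:1801.00551.
17. S. Mozes, N. Wallheimer, O. Weimann. Improved compression of the Okamura-Seymour metric. *ISAAC* (2022).
18. K.-T. Sturm. The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces. arXiv:1208.0434.
19. M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *J. ACM* 51 (2004).

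## A Proofs

### A.1 Proof of Proposition 1

(a) The coupling induced by $\pi$ gives the first claim. If $\mu$ is any coupling of $X$ and $Y$, and $\mu_m$ is its image on $X^m\times Y^m$, then Minkowski's inequality gives
$$\big|\mathrm{GW}(\mu)^{1/2}-\mathrm{GW}(\mu_m)^{1/2}\big|\le\operatorname{dis}(\mathcal P_X)+\operatorname{dis}(\mathcal P_Y).$$
Apply this to an optimal coupling of $X$ and $Y$, and then to the output of the algorithm, whose image is optimal for $X^m$ and $Y^m$.

(b) Every point is within $\rho$-distance $\varepsilon$ of a center. Otherwise farthest point sampling would produce $\lfloor m/2\rfloor+1$ points at pairwise distances above $\varepsilon$. So all blocks have $\rho$-diameter at most $2\varepsilon$.

Two consecutive blocks in the scan have total mass above $4/m$. A cell of mass $w$ thus yields at most $1+wm/2$ blocks, and the scan yields at most $m$ in total. Every block is a singleton or has mass at most $4/m$, so pairs of points in the same block contribute at most $4/m$ to $\operatorname{dis}^2$.

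Draw $x\sim\mu_X$, draw $y$ from the conditional measure on the block of $x$, and let $(x',y')$ be an independent copy. Pairs in different blocks contribute at most $\|d_X(x,x')-d_X(y,y')\|_2^2$ in expectation. Passing through $d_X(y,x')$ bounds this norm by $\|\rho(x,y)\|_2+\|\rho(x',y')\|_2\le4\varepsilon$. ∎

### A.2 Preparation for the Proof of Theorem 4

A family of binary vectors *shatters* a set of coordinates if it realizes every pattern on them. Its *VC dimension* is the largest size of a shattered set. We use three known facts about a family $\mathcal F\subset\{0,1\}^n$ of VC dimension at most $v$, where $v\geq 1$.

- **Sauer-Shelah lemma** [14]: $|\mathcal F|\le(eB/v)^v$ whenever $B\ge\max(n,v)$.
- **Variance lemma** [9]: every random element $\xi$ of $\mathcal F$ satisfies $\sum_k\mathbb E\operatorname{Var}(\xi_k\mid\xi_l,\ l\ne k)\le v$.
- **Packing theorem** [9]: if distinct members of $\mathcal F$ differ with probability at least $\gamma$, for some distribution on the coordinates, then $|\mathcal F|\le(C/\gamma)^v$.

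**Lemma 7.** *Let $T$ be a tree of maximum degree at most $\Delta$, with nonnegative node weights of total $1$, and let $M$ be a nonempty set of nodes. There are successively finer partitions $\mathcal R_0,\mathcal R_1,\dots$ of $T$ into subtrees with*
$$|\mathcal R_i|\le2(\Delta+1)(|M|+2^{i+1}).$$
*Every $R\in\mathcal R_i$ with more than one node avoids $M$, has weight at most $2^{-i}$, and is left by one or two edges of $T$.*

*Proof.* Root $T$. Repeatedly select a lowest node whose remaining subtree has weight above $2^{-i}$, and delete that subtree. The selected nodes form a set $A_i$ of size at most $2^i$, and the components of $T-A_i$ have weight at most $2^{-i}$.

Let $M_i$ be the closure of $M\cup A_0\cup\dots\cup A_i$ under least common ancestors. Taking the closure at most doubles the size. A component of $T-M_i$ has at most one neighbor above it. It has at most one below it, since two would have their least common ancestor inside the component. Let $\mathcal R_i$ consist of these at most $\Delta|M_i|$ components and the singletons of $M_i$. ∎

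We call the members of $\mathcal R_i$ *pieces of level $i$*. A subtree occurring at several levels is treated separately at each.

Let $J$ be the least integer with $2^{-J/2}\le\varepsilon$, and set
$$n_i=\big\lceil2^{(J-i)/2}(1+\min(i,J-i))^2\big\rceil,\qquad0\le i\le J.$$
Then
$$\sum_i\frac{2^{-i/2}}{n_i}\le4\varepsilon,\qquad\sum_in_i=O(\varepsilon^{-1}),\qquad\sum_i2^in_i=O(\varepsilon^{-2}).\tag{1}$$

We regard $\mu_X$ as a measure on the whole vertex set $V$, and write $d$ for the graph metric. Suppose that $|\phi|\le2$ on $V$, and that $|\phi|\le\sigma_i$ outside a set of mass at most $2^{-i}$, for each $0\le i\le J$. Splitting $V$ according to the first $i$ for which the bound applies gives
$$\|\phi\|_{L^2(\mu_X)}\le\sum_{i=0}^J2^{(1-i)/2}\sigma_i+2\varepsilon.\tag{2}$$

### A.3 Proof of Theorem 4(a) and Corollary 5

In this subsection a *test* is a pair $(s,\tau)\in V\times\mathbb R$. A vertex $x$ passes it if $d(x,s)\le\tau$.

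**Shattering gives a minor.** If the vertices shatter $h$ tests $(s_i,\tau_i)$, then the graph has a $K_h$ minor. We recall the argument, a variant of [4, 5]. Let $u_i=d(\cdot,s_i)-\tau_i$, and let $V_i$ be the set of vertices at which $i$ is the first index minimizing $u_i$. A vertex passing only test $i$ lies in $V_i$. Along a shortest path to $s_i$, every $u_k-u_i$ is nondecreasing. So $V_i$ is connected and contains $s_i$.

A vertex passing exactly tests $i$ and $j$ lies in $V_i$, say. On its shortest path to $s_j$ we have $u_j<u_k$ for all $k\ne i,j$. This path stays in $V_i\cup V_j$, so the two sets are adjacent.

**The classes.** We use a tree decomposition with bags of size at most $t+1$ and maximum degree at most $t+2$, in which adjacent bags share at most $t$ vertices. To obtain one, start with a decomposition in which no bag contains an adjacent bag. The intersection of a bag $B$ with each neighbor then lies in some $B\setminus\{v\}$. For each $v\in B$, hang from $B$ a path of copies of $B\setminus\{v\}$, and reattach the corresponding tree edges, one to each copy.

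Assign each vertex to one node containing it, and weight the nodes by the assigned mass. Apply Lemma 7 with $|M|=1$. If a piece $R$ is a single node, let $S_R$ be its bag. Otherwise let $S_R$ be the union of the bag intersections along the edges leaving $R$. In both cases $|S_R|\le2t$.

If $R$ has level $i$, there is a set of mass at most $2^{-i}$ such that, for all $a$ outside it and all $x$ assigned to $R$,
$$d(x,a)=\min_{s\in S_R}\big(d(x,s)+d(s,a)\big).$$
This exceptional set is empty for a single node, and otherwise consists of the vertices assigned to $R$.

Give $R$ the tests $(s,\tau)$ with $s\in S_R$ and $\tau\in\{1/n_i,\dots,1\}$. Put two vertices in the same *class* if they are assigned to the same piece of level $J$ and agree on the tests of that piece and all its ancestors. For two such vertices $x,y$, inequality (2) applies to $d(x,\cdot)-d(y,\cdot)$ with $\sigma_i=1/n_i$. By (1), $\rho(x,y)\le8\varepsilon$.

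**Counting the classes.** Start with the whole tree and an empty list of tests. The final classes are reached by operations of two kinds: appending a test to the list of a current subtree, and cutting an edge of a current subtree, with both halves inheriting its list. By (1), the number of operations is at most
$$|\mathcal R_J|+2t\sum_i|\mathcal R_i|n_i=O(t^2\varepsilon^{-2}),$$
and every list has length $O(t/\varepsilon)$. An operation splits some current classes in two. We claim that the outcome vectors of these classes have VC dimension at most $t$.

Suppose a test is appended. If the split classes shattered $t+1$ old tests, then the vertices would shatter $t+2$ tests. This would give a $K_{t+2}$ minor, which is impossible in treewidth $t$.

Suppose an edge with bag intersection $S$ is cut. Take vertices $x,y$ of a split class on opposite sides, and put
$$\psi(a)=\min_{s\in S}\big(c_s+d(s,a)\big),\qquad c_s=\min\{d(x,s),d(y,s)\}.$$
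Every vertex $a$ is separated by $S$ from $x$ or from $y$. Hence $\psi(a)$ lies between $d(x,a)$ and $d(y,a)$. The tests $(a,\tau)$ passed by the class are therefore those with $\psi(a)\le\tau$, namely the tests in
$$\bigcup_{s\in S}\{(a,\tau):c_s\le\tau-d(s,a)\}.$$
For fixed $s$, the sets in this union are nested as $c_s$ varies. So on any fixed collection of tests, such unions realize at most $|S|\le t$ different singletons. This proves the claim.

By the Sauer-Shelah lemma, each operation adds at most $(C/\varepsilon)^t$ classes. Hence $N_X(8\varepsilon)\le(C'/\varepsilon)^{t+2}$, and rescaling $\varepsilon$ proves (a). ∎

*Proof of Corollary 5.* A test drawn from $\mu_X\otimes\mathrm{Unif}[0,1]$ separates $x$ and $y$ with probability $\|d(x,\cdot)-d(y,\cdot)\|_1\ge\rho(x,y)^2$. In a $K_h$-minor-free graph, the packing theorem therefore gives $N_X(\varepsilon)\le(C/\varepsilon^2)^{h-1}$, and Proposition 1 applies. The lower bound is Theorem 3 with $t=h-2$. For the class of all graphs, Theorem 2 with $g=m$ gives $E_m\ge c$. ∎

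### A.4 Random Curves in a Disc

Let $D$ be a closed disc glued from triangles, each having three distinct vertices. Its edges have lengths in $(0,1]$, and $d_D$ is the shortest path metric of its 1-skeleton. Let $b_0,b_1,\dots$ be the boundary vertices, indexed cyclically, and suppose that the boundary has length at most $L=10$. Choose numbers $\ell_j$, at least the length of the boundary edge $b_jb_{j+1}$, with $\sum_j\ell_j=L$.

For a point $z$ with barycentric coordinates $\lambda_a$ in a triangle with corners $v_1,v_2,v_3$, and a vertex $s$, define
$$F_s(z)=\min_{a=1,2,3}\big(d_D(v_a,s)+3(1-\lambda_a)\big).$$
A corner with $\lambda_a=0$ never attains the minimum, because some other corner has coordinate at least $1/2$ and is within distance $1$. So $F_s$ is a well-defined continuous piecewise linear extension of $d_D(\cdot,s)$. Put
$$h_j=F_{b_{j+1}}-F_{b_j},\qquad\text{so that }|h_j|\le\ell_j.$$

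A *test* is now a pair $(j,\tau)$ with $|\tau|\le\ell_j$. A point passes it if $h_j>\tau$ there, and its *curve* is $\{h_j=\tau\}$. A *random test* has density $1/(2L)$ on these pairs. For vertices $x,y$, let $\sigma_D(x,y)$ be the maximum minus the minimum of $j\mapsto d_D(x,b_j)-d_D(y,b_j)$.

An interior point of a triangle is *generic* if, for every $j$, a unique corner attains the minimum in $F_{b_j}$. We call this corner the *label* of $b_j$. The nongeneric points lie on finitely many segments.

At a generic point, each $dh_j$ has the form $3(d\lambda_a-d\lambda_{a'})$. We measure area by $|27\,d\lambda_1\wedge d\lambda_2|$. The absolute Jacobian of two such forms is then $0$ or $1$, and it is $1$ only if together they involve all three corners.

**Lemma 8.**

*(i) The vertices shatter no four tests. A random test separates vertices $x,y$ with probability at least $\sigma_D(x,y)/L$.*

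*(ii) Almost surely, a random curve is a disjoint union of arcs with endpoints on $\partial D$. It meets an edge of length $\ell$ at most $2\ell/L$ times in expectation.*

*(iii) At a generic point, at most three of the $dh_j$ are nonzero. The set $\Omega(D)$ of generic points at which all three corners occur as labels has area at most $8L^2$.*

*Proof.* We begin with two observations.

**(P)** *From any point $z$ there is a path to any vertex $s$ on which $F_{s'}-F_s\ge F_{s'}(z)-F_s(z)$ for every vertex $s'$.*

First move straight to a corner attaining $F_s(z)$. When its coordinate grows by $\theta$, the function $F_s$ drops by $3\theta$ and every $F_{s'}$ drops by at most $3\theta$. Then follow a shortest path to $s$. The differences $F_{s'}-F_s$ are nondecreasing from vertex to vertex, and on an edge each is at least the smaller of its endpoint values.

**(I)** *Let each of $A,A'$ be a single vertex or the two ends of an edge. For arbitrary constants, put $f=\min_{v\in A}(c_v+d_D(v,\cdot))$ and $f'=\min_{v\in A'}(c'_v+d_D(v,\cdot))$. Then $\{j:f(b_j)<f'(b_j)\}$ is a cyclic interval, possibly empty.*

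A shortest path from a vertex of $\{f<f'\}$ to a source attaining $f$ stays in this set. Any two such sources are equal or adjacent, so the set induces a connected subgraph. The same holds for its complement $\{f'\le f\}$. Two disjoint connected subgraphs of a disc cannot alternate on its boundary.

(i) This is the argument of [12]. By (I), the sublevel sets of $j\mapsto d_D(x,b_j)-d_D(y,b_j)$ are cyclic intervals. The function is therefore monotone on both arcs between a minimum and a maximum. Its increments $h_j(x)-h_j(y)$ cannot show the signs $+,-,+,-$ in cyclic order.

Four shattered tests would have distinct indices $j$, since tests with the same index are nested. Order them cyclically. A vertex passing exactly the first and third, and a vertex passing exactly the second and fourth, would produce the forbidden signs. Finally, the probability of separation is $\sum_j|h_j(x)-h_j(y)|/(2L)\ge\sigma_D(x,y)/L$.

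(ii) For all but finitely many $\tau$, the curve is a compact 1-manifold meeting $\partial D$ exactly in its endpoints. By (P), a point with $h_j>\tau$ can reach $b_j$ without meeting the curve, and a point with $h_j<\tau$ can reach $b_{j+1}$. So the curve has no closed component.

Parametrize an edge $vv'$ of length $\ell$ by $\lambda\in[0,1]$. On it,
$$F_s=\min\{d_D(v,s)+3\lambda,\ d_D(v',s)+3(1-\lambda)\}.$$
Where $|6\lambda-3|>\ell$, the same endpoint attains all the minima, and every $h_j$ is locally constant. On the remaining interval, of length $\ell/3$, (I) shows that almost everywhere at most two of the $h_j$ have nonzero slope. These slopes are $\pm6$. The total variations of the $h_j$ on the edge thus sum to at most $4\ell$. Dividing by $2L$ bounds the expected number of intersections.

(iii) Apply (I) with $A$ one corner and $A'$ the other two. The boundary vertices with a given label form a cyclic interval. So the label changes at most three times around the boundary, which proves the first claim.

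It also follows that $\Omega(D)=\bigcup_j\Omega_j$, where $\Omega_j$ is the set of generic points at which $b_0,b_j,b_{j+1}$ have three different labels. On $\Omega_j$, the map
$$\Phi_j=(F_{b_j}-F_{b_0},\ h_j)$$
has absolute Jacobian $1$ and takes values in $[-L,L]\times[-\ell_j,\ell_j]$. We show that it is at most two-to-one there.

Fix a fiber, and add constants to $F_{b_0},F_{b_j},F_{b_{j+1}}$ so that they agree on it. Let $W_1,W_2,W_3$ be the sets where one of these three functions is strictly smallest. They are open, disjoint from each other and from the fiber, and path connected by (P). From a point of the fiber in $\Omega_j$, short segments toward the three corners enter the three sets. Three such points would give a drawing of $K_{3,3}$ in the disc without crossings, which is impossible.

By the area formula, $\Omega_j$ has area at most $8L\ell_j$. Summing over $j$ completes the proof. ∎

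### A.5 Proof of Theorem 4(b)

**Step 1: nested discs.** We may assume that the graph is simple, has an edge, and is cellularly embedded in a closed surface of Euler genus at most $g$. Reduce all edge lengths above $1$ to $1$. In each face add a vertex, joined to every corner of the face by an edge of length $1$. Distances between old vertices are unchanged, and every face is now a triangle with distinct vertices.

Let $T_0$ be a shortest path tree rooted at an old vertex. Its paths have length at most $4$. The duals of the edges outside $T_0$ form a connected graph on the triangles; choose a spanning tree $T$ of it. By Euler's formula, at most $g$ edges are used by neither tree. Let $M$ consist of the triangles incident to those edges, together with one arbitrary triangle.

Assign each vertex to one incident triangle, and weight the triangles by the assigned mass. Lemma 7, with $\Delta=3$, gives partitions with $|\mathcal R_i|=O(g+2^i)$.

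We associate a disc $D_R$ to each piece $R$. A single triangle is its own disc. Otherwise, glue the triangles of $R$ according to the edges of $T$ inside $R$. This gives a polygon whose boundary consists of one or two sides outside $T_0$, separated by walks in $T_0$. Whenever such a walk immediately backtracks, fold the two sides together. Each fold leaves a disc, because a side outside $T_0$ remains on the boundary. When no fold is possible, the walks are paths, and the boundary of the resulting disc $D_R$ has length at most $2(1+4)=L$.

An edge of $T_0$ is folded exactly when both its sides lie in the same walk. If $R\subset R'$, every walk of $R$ is a subwalk of a walk of $R'$. So every gluing made in $D_R$ is also made in $D_{R'}$, and every gluing is one of those of the surface. We obtain natural maps from $D_R$ to $D_{R'}$ and to the surface, which we suppress from the notation.

An interior vertex of $D_R$ is surrounded by a full cycle of triangles, so it carries all the triangles and edges at its image. Consequently these maps embed the interior of $D_R$ in the interior of the target. Moreover, a path starting from a vertex of $D_R$ lifts to $D_R$ until it reaches the boundary. Thus, for each vertex $v$ of $D_R$,
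$$d(v,a)=\min_j\big(d_{D_R}(v,b_j)+d(b_j,a)\big)\quad\text{if $a$ is not an interior vertex of $D_R$},\tag{3}$$
$$d_{D_{R'}}(v,b')=\min_j\big(d_{D_R}(v,b_j)+d_{D_{R'}}(b_j,b')\big)\quad\text{if $b'$ is a boundary vertex of $D_{R'}$}.\tag{4}$$
If $R$ has level $i$, the interior vertices of $D_R$ have mass at most $2^{-i}$. Indeed, they are all assigned to $R$, and a single triangle has none.

**Step 2: crossings between levels.** Let $R\subset R'$, with equality allowed, and use primes for the functions of $D_{R'}$. At a point of $D_R$ that is generic for both discs, every label occurring for $D_{R'}$ also occurs for $D_R$. To see this, let $v_a$ be the label of $b'$, and let $j$ attain the minimum in (4) for $v=v_a$. If another corner were better for $b_j$, it would also be better for $b'$. So $v_a$ is the label of $b_j$.

It follows that all the Jacobians $dh_j\wedge dh'_{j'}$ vanish almost everywhere on $D_R\setminus\Omega(D_R)$. By Lemma 8(iii), at most nine of them are nonzero at any point generic for both discs. By the area formula, independent random curves of $D_R$ and $D_{R'}$ meet in $D_R$ an expected number of times equal to
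$$\frac1{4L^2}\sum_{j,j'}\int_{D_R}|dh_j\wedge dh'_{j'}|\le\frac{9\cdot8L^2}{4L^2}=18.\tag{5}$$
Almost surely, all these intersections lie in the interiors of triangles.

**Step 3: there are few classes.** Give each piece $R$ of level $i\le J$ its own $n_i$ random tests in $D_R$, all independent. A vertex assigned to $R$ is tested at the corresponding corner of its assigned triangle. For each piece of level $0$, also fix a boundary vertex $a_0$ of its disc.

Put two points of $X$ in the same *class* if they are assigned to the same piece of level $J$, agree on the tests of that piece and its ancestors, and have the same value of $\lfloor d(\cdot,a_0)/\varepsilon\rfloor$.

Pull all the relevant curves back to a disc $D_R$ of level $J$. Almost surely they are unions of arcs with endpoints on $\partial D_R$, because a closed component would embed in the ancestor's disc, contrary to Lemma 8(ii). By the same lemma, each curve meets $\partial D_R$ at most twice in expectation. It therefore contributes at most one arc in expectation.

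An arc meeting earlier arcs $k$ times adds at most $k+1$ regions. So the number of regions in $D_R$ is at most one plus the number of arcs plus the number of pairwise intersections. Almost surely no vertex lies on a curve, and vertices in one region have the same outcomes.

Sum over the pieces of level $J$, and charge each intersection to the deeper of its two tests. By (5) and (1), the expected total number of regions is at most
$$|\mathcal R_J|\Big(1+\sum_in_i\Big)+18\Big(\sum_i|\mathcal R_i|n_i\Big)\Big(\sum_in_i\Big)=O(\varepsilon^{-3}+g\varepsilon^{-2}).$$
Recording the distance to $a_0$ multiplies this by $O(1/\varepsilon)$. Hence
$$\mathbb E\,\#\{\text{classes}\}=O(\varepsilon^{-4}+g\varepsilon^{-3}).\tag{6}$$

**Step 4: the classes resolve any packing.** Fix a nonempty $Z\subset X$. Draw $x$ uniformly from $Z$, independently of the tests. Then draw $y$ uniformly from the points of $Z$ in the class of $x$. Let $R_i$ be their common piece of level $i$, and put $\sigma_i=\sigma_{D_{R_i}}(x,y)$.

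Condition on $R_i=R$, an event independent of the tests. Write $n=n_i$. Let $\xi_1,\dots,\xi_n$ be the outcomes at $x$ of the tests of $R$, and let $\xi_{n+1}$ be the outcome of a fresh random test in $D_R$. Given all the tests, the fresh test separates $x$ and $y$ with probability
$$2\,\mathbb E\operatorname{Var}(\xi_{n+1}\mid\text{class of }x)\le2\,\mathbb E\operatorname{Var}(\xi_{n+1}\mid\xi_1,\dots,\xi_n),$$
where the inequality holds because the class determines $\xi_1,\dots,\xi_n$. The $n+1$ tests are exchangeable. By the variance lemma and Lemma 8(i), the right side averages to at most $6/(n+1)$. The separation estimate of Lemma 8(i) now gives
$$\mathbb E\sigma_i\le6L/n_i.$$

Let $\phi=d(x,\cdot)-d(y,\cdot)$, so that $|\phi|\le1$ and $|\phi(a_0)|\le\varepsilon$. The vertex $a_0$ is interior to none of the discs $D_{R_i}$. By (3), $|\phi-\phi(a_0)|\le\sigma_i$ outside the interior vertices of $D_{R_i}$. Applying (2) to $\phi-\phi(a_0)$, and then (1), we obtain
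$$\mathbb E\rho(x,y)\le3\varepsilon+6L\sum_i\frac{2^{(1-i)/2}}{n_i}\le C_1\varepsilon.$$

If the pairwise $\rho$-distances in $Z$ exceed $2C_1\varepsilon$, then $\mathbb P(x=y)\ge1/2$. On the other hand,
$$\mathbb P(x=y)=\frac{\mathbb E\,\#\{\text{classes meeting }Z\}}{|Z|}.$$
By (6), $N_X(2C_1\varepsilon)=O(\varepsilon^{-4}+g\varepsilon^{-3})$. Rescaling $\varepsilon$ completes the proof. ∎

### A.6 Proof of Lemma 6

**The three spaces.** Let $e_i=\frac1n\sum_ld(z_i,z_l)$. Given a finitely supported probability measure $\alpha$ on $[1,2]$, attach to $z_i$ a leaf $(i,u)$ by an edge of length $K-e_i+u$, for each $i$ and each $u\in\operatorname{supp}\alpha$. Give this leaf mass $\alpha(u)/n$. The leaves form an mm-space $X_\alpha$ in a graph of $\mathcal G$ with diameter at most $3K+4$. We divide all lengths by this number at the end.

The distance between distinct leaves is
$$\tilde d\big((i,u),(i',u')\big)=w(i,i')+u+u',\qquad w(i,i')=d(z_i,z_{i'})+2K-e_i-e_{i'}.$$
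All rows of the symmetric matrix $w$ have the same mean.

Put $\eta=1/(2r)$. Let $u$ be uniform on $\{1+(2j-1)\eta:1\le j\le r\}$, and let $\xi$ be an independent uniform sign. Let $Y_1$, $X$ and $Y_2$ be the spaces associated with the laws of
$$u,\qquad u+\xi\eta/2,\qquad u+\xi\eta,$$
respectively. They have $nr$, $2nr$ and $n(r+1)$ points, and the measure on $X$ is uniform. Note that $n(r+1)\le m<n(r+2)\le2nr$. Split leaves of $Y_1$ and $Y_2$ into twins sharing their mass, until both spaces have exactly $m$ points. The formula for $\tilde d$ still holds, and all blocks of $Y_1$ and $Y_2$ must now be singletons.

Every atom has mass at most $2/m$. So using $\tilde d$ on the diagonal as well changes every $\mathrm{GW}(\mu)^{1/2}$ by $O(Km^{-1/2})$. We make this replacement for the rest of the proof.

**$X$ is a midpoint.** The couplings that keep $i$, $u$ and $\xi$ fixed give
$$d_{\rm GW}(X,Y_s)\le\eta/\sqrt2,\qquad s=1,2.\tag{7}$$
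Under two independent samples from any coupling of $Y_1$ and $Y_2$, the difference of the kernels is
$$\big[w(i_1,i_1')-w(i_2,i_2')\big]+(u_1-u_2)+(u_1'-u_2').$$
The bracket has conditional mean zero given either sample, and $\mathbb E(u_1-u_2)=0$. So the three terms are orthogonal. Since $|u_1-u_2|\ge\eta$ always,
$$d_{\rm GW}(Y_1,Y_2)\ge\sqrt2\,\eta.\tag{8}$$

**$X$ has many separated rows.** The squared $L^2(\mu_X)$ distance between the rows of $\tilde d_X$ at $(i,u)$ and $(j,u')$ is
$$\operatorname{Var}_l\big(d(z_i,z_l)-d(z_j,z_l)\big)+(u-u')^2.$$
Distinct values of $u$ in $X$ differ by at least $\eta\ge\beta/r$. Hence at least $1.8nr$ rows have pairwise distances at least $\beta/r=2\beta\eta$. Any function is at distance less than $\beta\eta$ from at most one of them. So for arbitrary functions $f_1,\dots,f_m$ on $X$,
$$\sum_x\mu_X(x)\min_p\|\tilde d_X(x,\cdot)-f_p\|^2\ge\frac{1.8nr-m}{2nr}\,\beta^2\eta^2\ge\frac{\beta^2\eta^2}5,\tag{9}$$
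where we used $m<n(r+2)$ and $r\ge5$.

Given a coupling of $X$ with a space $Z$ of at most $m$ points, take $f_z(x')=\mathbb E[d_Z(z,z')\mid x']$ for $z\in Z$. By Jensen's inequality and (9), its loss is at least $\beta^2\eta^2/5$. This gives the bound on $Q_m$.

**No partition serves both ends.** Fix any $m$-pointed partition of $X$, and let $\bar d$ be obtained by averaging $\tilde d_X$ over products of blocks. It has at most $m$ distinct rows, so (9) gives $\|\tilde d_X-\bar d\|^2\ge\beta^2\eta^2/5$.

Let $\mu_s$ be a quantization coupling of $X$ and $Y_s$ of least loss. The blocks of $Y_s$ are singletons, so under $\mu_s$ the points $x$ and $y$ are conditionally independent given the block of $x$. Thus $\bar d$ is the conditional expectation of $\tilde d_X(x,x')$ given the two blocks and $y,y'$. It follows that
$$\mathrm{GW}(\mu_s)=\|\tilde d_X-\bar d\|^2+A_s^2,\qquad A_s=\|\bar d-\tilde d_{Y_s}\|_{L^2(\mu_s\otimes\mu_s)}.$$
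Glue $\mu_1$ and $\mu_2$ along $X$. The triangle inequality and (8) give $A_1+A_2\ge\sqrt2\,\eta$, so $A_s^2\ge\eta^2/2$ for some $s$. For this $s$, (7) yields
$$d_{\rm qGW}\big((X,\mathcal P_X),(Y_s,\mathcal P_{Y_s})\big)-d_{\rm GW}(X,Y_s)\ge\eta\left(\sqrt{\tfrac12+\tfrac{\beta^2}5}-\sqrt{\tfrac12}\right).$$
Restoring the diagonal and dividing all lengths by $3K+4$ proves both bounds. ∎
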